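\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Sh}{\widehat{\Sigma}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Tr}{Tr}

\title{A Single-Mode Comparison Proof of the Delay\\ Between Epistemic Uncertainty Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian linear model of grokking, epistemic uncertainty peaks on the training data before it peaks on new data.
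Qchohi and Rossi computed the late-time delay between the two peaks by expanding the risks at the edge of the Marchenko--Pastur law and then inverting the expansions.
We prove their formula without either step.
For a single eigenvalue, the two risk curves are exact translates of each other.
Shifting the full generalization curve by this single-mode delay reduces the theorem to the sign of one integral, which pointwise inequalities determine.
The proof uses only the mean of the spectral law and the lowest point of its support.
It also shows that the formula is an upper bound at every tolerance, and that the convergence is uniform in the sample size and in the likelihood and prior variances.
\end{abstract}

\section{Introduction}

Grokking is generalization that arrives long after the training data have been fitted \citep{power2022}.
\citet{qchohi2026} observed that, in transformers, this transition can be read from the epistemic uncertainty (EU).
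Their main theorem explains the observation in Bayesian linear regression trained by Gaussian variational inference.
With $n$ samples, aspect ratio $\lambda=d/n\in(0,1)$, likelihood variance $\sigma^2$ and prior variance $\tau^2$, it says that at late times the generalization EU peak follows the training EU peak by
\begin{equation}\label{eq:target}
  \Delta_\star=\frac{\log\Bigl(\frac{1}{1-\sqrt\lambda}\Bigr)}{\frac{n}{\sigma^2}(1-\sqrt\lambda)^2+\frac{1}{\tau^2}}
\end{equation}
(Theorem~5.1 of that paper, proved there as Theorem~C.3).

Their proof expands the Marchenko--Pastur density at its lower edge and evaluates a Laplace integral, obtaining risks of the form $Kt^{-3/2}e^{-\kappa t}$.
It then compares the two prefactors, solves asymptotically for each peak time, subtracts, and drops a logarithmic correction.
Neither the exponent $3/2$ nor the individual peak times appear in \eqref{eq:target}, and we show that there is no need to compute them.

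We make two contributions.
(1) We prove \eqref{eq:target} by one elementary comparison, with no asymptotic expansion and no use of the density (Section~\ref{sec:proof}).
(2) We obtain from the same comparison an explicit error bound, and a version for the actual eigenvalues of the design matrix (Appendix~\ref{sec:refinements}).
The second part is not needed for the first.

\paragraph{Related Works.}
The closest earlier work, besides \citet{qchohi2026}, is that of \citet{levi2024}.
They found the counterpart of \eqref{eq:target} for accuracy thresholds under gradient flow, also from a long-time expansion of the losses, using the thresholding construction of \citet{liu2023}.
We know of no derivation of the formula that avoids such an expansion.
Other recent analyses bound the grokking time in ridge regression \citep{xu2026}, study slow directions in the empirical null space \citep{kim2026}, or construct long delays from two spectral modes \citep{amir2026}.
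The ideas behind our argument are classical.
Exploiting a single sign change of an integrand is the simplest case of Descartes' rule of signs for Laplace transforms \citep[see][]{karlin1968}, and the dominance of the slowest modes is the principle underlying Laplace's method.
Our contribution is to apply them directly to the difference of the two shifted risks.

\section{Preliminaries}\label{sec:prelim}

The setting and the modelling hypotheses in this section are those of the theorem of \citet{qchohi2026}.

\paragraph{Excess risks.}
Put
\[
  \beta=\frac{2n}{\sigma^2},\qquad \gamma=\frac{2}{\tau^2},\qquad r(\nu)=\beta\nu+\gamma .
\]
Along the variational flow, an eigenvector of the sample covariance with eigenvalue $\nu$ contributes to the excess risks a term that decays at rate $r(\nu)$.
Summing the contributions gives
\begin{equation}\label{eq:risks}
  \Lt_\emp(t)=C_0\,\E\bigl[\nu\,e^{-r(\nu)t}\bigr],
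  \qquad
  \Lt_\gen(t)=C_0\,\E\bigl[e^{-r(\nu)t}\bigr],
\end{equation}
where $C_0>0$ and $\nu$ is drawn from a probability measure $\rho$ on $(0,\infty)$ with finite mean.
Appendix~\ref{sec:flow} derives \eqref{eq:risks} from the flow.
Both functions are continuous on $[0,\infty)$ and decrease strictly to zero.

The theorem is posed in the self-averaging regime, where $\rho$ is the Marchenko--Pastur law $\MP(\lambda)$.
We need two standard facts about this law: its mean is $1$, and the lowest point of its support is
\[
  \nu_-=(1-\sqrt\lambda)^2\in(0,1).
\]

\paragraph{Threshold uncertainty.}
A prediction counts as a success if its squared residual is at most $\epsilon$.
Given the weights and the datapoint, success is deterministic, so its EU is the binary entropy $h_2$ of the success probability.
The residual is modelled as a centered Gaussian of variance $2\Lt_\alpha(t)$, for $\alpha\in\{\emp,\gen\}$.
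The uncertainty curves are therefore
\begin{equation}\label{eq:eu}
  \mathrm{EU}_\alpha(t)=h_2\bigl(p_\alpha(t)\bigr),
  \qquad
  p_\alpha(t)=\erf\sqrt{\frac{\epsilon}{4\Lt_\alpha(t)}} .
\end{equation}
The function $p_\alpha$ is strictly increasing, and $h_2$ has its unique maximum at $1/2$.
Hence $\mathrm{EU}_\alpha$ peaks at the unique time $t_\alpha$ with $p_\alpha(t_\alpha)=1/2$, that is,
\begin{equation}\label{eq:level}
  \Lt_\emp(t_\emp)=\Lt_\gen(t_\gen)=c,
  \qquad c=\frac{\epsilon}{4(\erf^{-1}(1/2))^2}.
\end{equation}
We assume throughout that both risks start above $c$, so that both peaks occur at positive times.
For $\rho=\MP(\lambda)$ this means $c<C_0$.
The quantity of interest is the delay
\[
  \Delta=t_\gen-t_\emp .
\]

\section{Why a Single Mode Determines the Delay}\label{sec:proof}

If $\rho$ is a point mass at $u\in(0,1)$, then $\Lt_\emp(t)=u\,\Lt_\gen(t)=\Lt_\gen(t+D(u))$ for all $t$, where
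\[
  D(u)=\frac{\log(1/u)}{r(u)}>0 .
\]
So $D(u)$ is the delay of a single mode.
Substituting $u=(1-\sqrt\lambda)^2$ gives $D(\nu_-)=\Delta_\star$.
The next lemma compares the delay of any spectrum with that of a single mode.
We write $x_+=\max(x,0)$.

\begin{lemma}[Comparison with a single mode]\label{lem:compare}
Let $u\in(0,1)$.
\begin{enumerate}
  \item[(i)] If $\nu\ge u$ almost surely under $\rho$, then $\Delta\le D(u)$.
  \item[(ii)] If $\beta t_\emp\,\E[(u-\nu)_+^2]\ge\E[\nu]$, then $\Delta\ge D(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=t_\emp$ and $\varphi(\nu)=e^{-r(\nu)D(u)}$.
The function $\varphi$ is positive and decreasing, and $\varphi(u)=u$.
Since $\Lt_\gen$ is strictly decreasing and $\Lt_\gen(t+\Delta)=\Lt_\emp(t)$, the difference $\Delta-D(u)$ has the same sign as
\begin{equation}\label{eq:key}
  \frac{e^{r(u)t}}{C_0}\Bigl(\Lt_\gen\bigl(t+D(u)\bigr)-\Lt_\emp(t)\Bigr)
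  =\E\Bigl[\bigl(\varphi(\nu)-\nu\bigr)\,e^{\beta t(u-\nu)}\Bigr].
\end{equation}
For $\nu\ge u$ we have $0<\varphi(\nu)\le u\le\nu$ and the exponential is at most $1$, so the integrand lies in $[-\nu,0]$.
This proves (i).
For $\nu<u$ we have $\varphi(\nu)\ge u$, so by $e^x\ge x$ the integrand is at least $\beta t(u-\nu)^2$.
Thus \eqref{eq:key} is at least $\beta t\,\E[(u-\nu)_+^2]-\E[\nu]$, which proves (ii).
\end{proof}

\begin{theorem}[Delay between the uncertainty peaks]\label{thm:main}
Fix $\lambda\in(0,1)$, and consider the uncertainty curves \eqref{eq:eu} with $\rho=\MP(\lambda)$.
Then $\Delta\le\Delta_\star$, and in the late-time regime
\[
  t_\gen-t_\emp=\bigl(1+o(1)\bigr)\,
  \frac{\log\Bigl(\frac{1}{1-\sqrt\lambda}\Bigr)}{\frac{n}{\sigma^2}(1-\sqrt\lambda)^2+\frac{1}{\tau^2}}
  \qquad\text{as }\ \frac{n\,t_\emp}{\sigma^2}\to\infty,
\]
uniformly in $n$, $\sigma$, $\tau$ and $C_0$.
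In particular, $\Delta\to\Delta_\star$ as $\epsilon\to0$ with the other parameters fixed.
\end{theorem}

\begin{proof}
Part (i) of Lemma~\ref{lem:compare}, with $u=\nu_-$, gives $\Delta\le\Delta_\star$.
Now fix $u\in(\nu_-,1)$.
Since $\nu_-$ belongs to the support of $\rho$, we have $\E[(u-\nu)_+^2]>0$.
So once $\beta t_\emp\ge1/\E[(u-\nu)_+^2]$, part (ii) gives
\begin{equation}\label{eq:ratio}
  \frac{\Delta}{\Delta_\star}\ \ge\ \frac{D(u)}{D(\nu_-)}
  =\frac{\log u}{\log\nu_-}\cdot\frac{\beta\nu_-+\gamma}{\beta u+\gamma}
  \ \ge\ \frac{\log u}{\log\nu_-}\cdot\frac{\nu_-}{u}.
\end{equation}
The condition on $\beta t_\emp$ and the right-hand side involve only $u$ and $\lambda$, and the right-hand side tends to $1$ as $u\downarrow\nu_-$.
This proves the uniform limit.
Finally, $\epsilon\to0$ forces $t_\emp\to\infty$ by \eqref{eq:level}, because $\Lt_\emp$ is positive and decreasing.
\end{proof}

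\begin{remark}
The value of $c$ in \eqref{eq:level} plays no role.
Taking $c=\epsilon/8$ instead proves the same formula for the delay between the $95\%$ accuracy times, which is the delay statement of Theorem~C.2 in \citet{qchohi2026}.
\end{remark}

\paragraph{Takeaway.}
Each mode has its own delay $D(\nu)$, and the mode at the bottom of the spectrum has the longest one.
The full delay never exceeds this value.
It approaches this value because, for any $u>\nu_-$, the modes below $u$ eventually outweigh all the others.
The shape of the density affects only the speed of the approach.

\section{Concluding Remarks}

The delay formula follows from the sign of the single expectation \eqref{eq:key}.
The argument applies to any spectral law with finite mean whose support starts at a point of $(0,1)$, including discrete laws, for which the $t^{-3/2}$ expansion is false.

Like the original theorem, ours concerns an idealized model.
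The Gaussian description of the residual in \eqref{eq:eu} and the matched regime of Appendix~\ref{sec:flow} are hypotheses of both statements, and we have not removed them.
The remaining idealizations, equal initial weights and the replacement of the spectrum by its limit, are relaxed in Proposition~\ref{prop:finite}.

\appendix

\section{From the Variational Flow to the Excess Risks}\label{sec:flow}

For completeness we derive \eqref{eq:risks}.
This is the calculation of \citet{qchohi2026}, with the mean and the covariance treated together.

Let $X\in\R^{n\times d}$ have independent standard Gaussian entries, and put $\Sh=X^\top X/n$.
The likelihood is $\mathcal N(y;Xw,\sigma^2I)$ and the prior is $\mathcal N(w;0,\tau^2I)$.
Training follows the Bures--Wasserstein flow of \citet{lambert2022} on Gaussians $q_t=\mathcal N(\mu_t,\Sigma_t)$, which for this model is
\[
  \dot\mu_t=b-A\mu_t,\qquad
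  \dot\Sigma_t=2I-A\Sigma_t-\Sigma_tA,\qquad
  A=\frac{n}{\sigma^2}\Sh+\frac{1}{\tau^2}I,\qquad
  b=\frac{X^\top y}{\sigma^2}.
\]
The \emph{matched regime} is the hypothesis that the true parameter $w_\star$ satisfies $y=Xw_\star$ and $Aw_\star=b$.
Read literally, it requires $w_\star=0$ or a flat prior; all our arguments allow the flat prior $\gamma=0$.
In this regime the empirical squared-loss risk is $\frac12(w-w_\star)^\top\Sh(w-w_\star)$, and the population risk is $\frac12\|w-w_\star\|^2$ plus a constant.
The excess risks are their expectations under $q_t$, minus the limits as $t\to\infty$.

\begin{proposition}[Mode decomposition]\label{prop:modes}
Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Sh$ with eigenvalues $\nu_1,\dots,\nu_d$, and set
\[
  G_t=(\mu_t-w_\star)(\mu_t-w_\star)^\top+\Sigma_t-A^{-1},\qquad g_i=v_i^\top G_0v_i .
\]
In the matched regime,
\begin{equation}\label{eq:sums}
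  \Lt_\emp(t)=\frac12\sum_{i=1}^d g_i\,\nu_i\,e^{-r(\nu_i)t},
  \qquad
  \Lt_\gen(t)=\frac12\sum_{i=1}^d g_i\,e^{-r(\nu_i)t}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\E_{q_t}[(w-w_\star)(w-w_\star)^\top]=G_t+A^{-1}$, the expected risks equal $\frac12\Tr(\Sh G_t)$ and $\frac12\Tr G_t$, up to constants independent of $t$.
The flow gives $\dot G_t=-AG_t-G_tA$, and $2Av_i=r(\nu_i)v_i$.
Hence $v_i^\top G_tv_i=g_ie^{-r(\nu_i)t}$, which tends to zero.
Take the traces in the basis $(v_i)$.
\end{proof}

When the $g_i$ are positive, \eqref{eq:sums} is \eqref{eq:risks} with
\begin{equation}\label{eq:rho}
  C_0=\frac12\sum_i g_i,\qquad \rho=\frac{\sum_i g_i\,\delta_{\nu_i}}{\sum_i g_i}.
\end{equation}
The self-averaging regime takes the $g_i$ equal and replaces the empirical law of the $\nu_i$ by its limit $\MP(\lambda)$.

\section{Two Refinements}\label{sec:refinements}

\subsection{The size of the correction}

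This is the only place where we use the density of $\MP(\lambda)$,
\[
  p(\nu)=\frac{\sqrt{(\nu-\nu_-)(\nu_+-\nu)}}{2\pi\lambda\nu}
  \quad\text{on }[\nu_-,\nu_+],\qquad \nu_+=(1+\sqrt\lambda)^2 .
\]

\begin{proposition}[Explicit error bound]\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, let $u=\nu_-+3\sigma^2/(4n\,t_\emp)$.
If $u<1$, then
\[
  D(u)\le\Delta\le D(\nu_-).
\]
Consequently $0\le1-\Delta/\Delta_\star=O\bigl(\sigma^2/(n\,t_\emp)\bigr)$ as $n\,t_\emp/\sigma^2\to\infty$, with a constant depending only on $\lambda$.
\end{proposition}

\begin{proof}
The upper bound is in Theorem~\ref{thm:main}.
For the lower bound put $s=\beta t_\emp$, so that $u=\nu_-+3/(2s)$.
The function $\varphi$ in \eqref{eq:key} is convex with $\varphi(u)=u$ and $\varphi'(u)<0$, so
\[
  \varphi(\nu)-\nu\ge\bigl(1+|\varphi'(u)|\bigr)(u-\nu).
\]
It is therefore enough to show that $\E[(u-\nu)e^{-s\nu}]\ge0$.

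The function $f(\nu)=(\nu-\nu_-)p(\nu)$ is absolutely continuous on $[\nu_-,\nu_+]$ and vanishes at both ends.
It is $(\nu-\nu_-)^{3/2}$ times a decreasing function, so $f'\le\frac32p$.
Integration by parts gives
\[
  \E\bigl[(\nu-\nu_-)e^{-s\nu}\bigr]
  =\frac1s\int_{\nu_-}^{\nu_+}f'(\nu)\,e^{-s\nu}\,d\nu
  \le\frac{3}{2s}\,\E\bigl[e^{-s\nu}\bigr],
\]
which is the required inequality.
The last claim follows from \eqref{eq:ratio}, whose right-hand side is $1-O(u-\nu_-)$.
\end{proof}

\subsection{Finite spectra and unequal weights}

We use two published results.
As $n\to\infty$ with $d/n\to\lambda\in(0,1)$, the empirical law $d^{-1}\sum_i\delta_{\nu_i}$ converges weakly in probability to $\MP(\lambda)$ \citep{mp1967}.
Moreover, $\nu_{\min}=\min_i\nu_i$ converges to $\nu_-$ almost surely \citep{silverstein1985}.

\begin{proposition}[Joint limit in dimension and time]\label{prop:finite}
Define the uncertainty curves \eqref{eq:eu} from the finite sums \eqref{eq:sums}.
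Suppose that $0<\max_i g_i\le K\min_i g_i$ for a fixed $K\ge1$.
Let $n\to\infty$ with $d/n\to\lambda\in(0,1)$, allowing $\epsilon$, $\sigma$ and $\tau$ to depend on $n$.
If $n\,t_\emp/\sigma^2\to\infty$ in probability, then $\Delta/\Delta_\star\to1$ in probability.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:compare} to the measure \eqref{eq:rho}.
With probability tending to one, $\nu_{\min}<1$, and part (i) gives $\Delta\le D(\nu_{\min})$.
Since $r(\nu_-)/r(\nu_{\min})$ lies between $1$ and $\nu_-/\nu_{\min}$, we have $D(\nu_{\min})/\Delta_\star\to1$ in probability.

For the lower bound, fix $u\in(\nu_-,1)$.
Each normalized weight $g_i/\sum_jg_j$ lies between $1/(Kd)$ and $K/d$, so
\[
  \E[\nu]\le\frac Kd\Tr\Sh,
  \qquad
  \E\bigl[(u-\nu)_+^2\bigr]\ge\frac1{Kd}\sum_i(u-\nu_i)_+^2 .
\]
The first bound tends to $K$ by the law of large numbers.
The second tends to a positive constant, because $(u-\nu)_+^2$ is bounded and continuous on $[0,\infty)$ and has positive mean under $\MP(\lambda)$.
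So part (ii) applies, and \eqref{eq:ratio} holds, with probability tending to one.
Let $u\downarrow\nu_-$.
\end{proof}

\end{document}
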